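# Skating past Condorcet: Every Condorcet-Consistent Ranking Rule for Three Voters Has Unbounded Spoiler Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Skating System, which ranks the couples in ballroom tournaments, violates both the Condorcet criterion and independence of irrelevant alternatives. We show that the first violation is necessary for keeping the second one bounded. We consider deterministic rules that return a strict ranking for every finite set of candidates. The *displacement* of such a rule is the largest number of places by which one withdrawal moves another candidate. For a single dance with $n$ voters, the Skating System has displacement at most $2(n-1)$, whatever the number $m$ of candidates. In contrast, for every odd $n\ge3$, every rule that ranks Condorcet winners first has displacement $\Omega(\log m/\log\log m)$. Every rule that returns the majority relation whenever it is transitive has displacement $\Omega(\log m)$. Neither bound needs a further axiom. For fixed odd $n$ and each $m$, we construct an anonymous and Paretian rule that satisfies both criteria and has displacement $O(\log m)$. Thus the second bound is tight, and the first is tight up to a factor of $\log\log m$. Paretian rules that use only the majority margins have displacement $\Omega(\sqrt m)$ for every odd $n\ge 3$.

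## 1 Introduction

In the final of a ballroom tournament, each adjudicator ranks the couples in each dance. The Skating System [17] orders the couples of a dance by their median mark and then applies several tie-breaking steps. Horn, Nüsken, Rothe, and Seeger [11] formalized its winner determination as *Skating System Single* (SkS), a refinement of Bucklin voting, in order to find out whether its use can be justified. They showed that SkS violates the Condorcet criterion and independence of irrelevant alternatives. Both violations already occur with three adjudicators.

**Example 1.** Adjudicators $A$, $B$, and $C$ mark five couples as follows.

| Couple | $A$ | $B$ | $C$ | Median |
|---|---|---|---|---|
| $a$ | 2 | 1 | 4 | 2 |
| $b$ | 3 | 2 | 5 | 3 |
| $c$ | 1 | 3 | 3 | 3 |
| $d$ | 4 | 4 | 1 | 4 |
| $e$ | 5 | 5 | 2 | 5 |

Couple $c$ beats every other couple by a majority, but the Skating System returns $a,c,b,d,e$. If $b$ is disqualified, $c$ overtakes $a$.

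What does the Skating System gain by passing over a Condorcet winner? The classical arguments against the Condorcet criterion are its conflicts with consistency [24] and with participation [19]. These do not help here, because SkS violates both axioms as well [11].

We give a different answer, based on the size of spoiler effects. By Arrow's theorem [1], every nondictatorial Paretian rule sometimes reorders candidates when another one withdraws. We ask how *far* a candidate can move, and call this the rule's *displacement*. Rules are deterministic, return strict rankings, and are defined for all finite candidate sets. For an odd number $n\ge3$ of voters and at most $m$ candidates, we prove the following.

- The Skating System for a single dance has displacement at most $2(n-1)$ (Theorem 1). With three adjudicators, a withdrawal never moves anyone by more than four places.
- **Every rule that ranks Condorcet winners first has unbounded displacement**, namely at least $(\frac12-o(1))\log m/\log\log m$ (Theorem 2).
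- Every rule that returns the majority relation whenever it is transitive has displacement at least $(\frac12-o(1))\log m$ (Theorem 3).
- For fixed $n$ and each $m$, some anonymous and Paretian rule meets both requirements with displacement $O(\log m)$ (Theorem 4).
- Every Paretian rule that depends only on the majority margins has displacement $\Omega(\sqrt m)$ (Theorem 5).

Theorems 2 and 3 assume neither anonymity nor neutrality nor the Pareto principle. Their proofs force many groups of clones to compete for the same few places. The lower bounds are asymptotic. They concern the use of the Skating System as a general rule for ranking many items from few rankings, and say nothing about a final with six couples.

**Related Work.** Fishburn [8] showed that one withdrawal can invert the outcome of a monotone scoring rule. Closest to our measure is the work of Sana et al. [22]. They also compare deleting a candidate before and after aggregation, using the average swap distance. They recover Arrow's theorem when this distance vanishes and evaluate several rules empirically. Kalai [12] and Mossel [18] quantify Arrow's theorem through probabilities, and Delemazure et al. [7] study independence through distortion. Other work requires exact independence of particular candidates [5, 10, 13]. Median rules for judged sports were studied by Bassett and Persky [4] and by Balinski and Laraki [3], and Truchon [23] compared figure skating rules with Condorcet's approach. Continuity with respect to the votes goes back to Chichilnisky [6] and Baigent [2]. We know of no earlier lower bound on displacement that grows with $m$ and holds for all Condorcet-consistent rules.

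## 2 Preliminaries

Throughout, $n\ge3$ is odd and $\log$ has base 2. An *election* $P=(C,V)$ consists of a finite set $C\subset\mathbb N$ of candidates and a list $V$ of $n$ linear orders $\succ_v$ over $C$. We write $\mathrm{pos}_v(c)$ for the position of $c$ in vote $v$, and $P-x$ for the election with $x$ deleted. Candidate $c$ *beats* $d$ if a majority prefers $c$ to $d$. A *Condorcet winner* beats all other candidates. If the relation "beats" is transitive, it is the *Condorcet ranking*.

A *(ranking) rule* $F$ maps each election to a linear order of its candidates. Let $\mathrm{pl}_P(c)$ be the place of $c$ in $F(P)$, where 1 is best. Ties may be broken in any way. A rule

- satisfies the *Condorcet criterion* if it ranks every Condorcet winner first;
- satisfies the *Condorcet ranking criterion* if it returns the Condorcet ranking whenever there is one;
- is *Paretian* if it ranks $c$ above $d$ whenever all votes do;
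- is *anonymous* if it ignores the order of the votes, and *neutral* if it commutes with renaming candidates.

**Definition 1 (Displacement).** The *displacement* $\mathrm{disp}_m(F)$ is the largest absolute difference between the place of $c$ in $F(P-x)$ and the place of $c$ in $F(P)$ with $x$ struck out. The maximum is over all elections $P$ with at most $m$ candidates and all distinct candidates $c,x$.

Displacement zero for all $m$ is independence of irrelevant alternatives. If $\mathrm{disp}_m(F)\le D$, then on elections with at most $m$ candidates we have
$$-D\le \mathrm{pl}_P(c)-\mathrm{pl}_{P-x}(c)\le D+1. \tag{1}$$
Consequently, for elections $P,P'$ with the same candidates and $c\neq x$,
$$P-x=P'-x\quad\Longrightarrow\quad |\mathrm{pl}_P(c)-\mathrm{pl}_{P'}(c)|\le 2D+1. \tag{2}$$

We use three classical results.

- *Ramsey's theorem* [21]: If the $r$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $r$-element subsets in one color.
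- *The Poincaré–Miranda theorem* [14]: Let $f_1,\dots,f_k$ be continuous on a closed box in $\mathbb R^k$. Suppose that each $f_i$ is at most $\theta$ on one of the two faces orthogonal to the $i$th axis and at least $\theta$ on the other. Then $f_1=\dots=f_k=\theta$ at some point.
- *Brouwer's theorem*: Every continuous map of a cube to itself has a fixed point.

## 3 Displacement in the Skating System

Let $i^*(c)$ be the first stage $i$ at which a majority ranks $c$ among the top $i$ positions. This is the median of the numbers $\mathrm{pos}_v(c)$. The *Skating ranking* orders the candidates by increasing $i^*(c)$. Ties are broken by the larger majority at this stage, then by the smaller sum of positions up to this stage, and then by the larger majorities at the later stages [17]. The candidates who come first by these criteria are the SkS winners of [11]. We break remaining ties by name. This rule is anonymous and Paretian.

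**Theorem 1.** *Every rule that ranks $c$ above $d$ whenever $i^*(c)<i^*(d)$ has displacement at most $2(n-1)$ for all $m$. In particular, this holds for the Skating ranking.*

*Proof.* Let primes refer to $P-x$. For $d\ne x$, put $\sigma_v(d)=\mathrm{pos}_v(d)+\mathrm{pos}'_v(d)$, and let $\sigma(d)$ be the median of these $n$ numbers. We have $\mathrm{pos}_v(d)=\lceil\sigma_v(d)/2\rceil$ and $\mathrm{pos}'_v(d)=\lfloor\sigma_v(d)/2\rfloor$. Hence $i^*(d)$ equals $\lceil\sigma(d)/2\rceil$ in $P$ and $\lfloor\sigma(d)/2\rfloor$ in $P-x$. So $c$ and $d$ can change their relative order only if $|\sigma(d)-\sigma(c)|\le1$.

Assign each $d$ to a vote $v$ with $\sigma_v(d)=\sigma(d)$. Within one vote, the values $\sigma_v$ of distinct candidates differ by at least 2. Thus each vote is assigned at most two candidates $d$ with $|\sigma(d)-\sigma(c)|\le1$, and the vote of $c$ is assigned none besides $c$. At most $2(n-1)$ candidates therefore change their order relative to $c$. ∎

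## 4 Displacement of Condorcet-Consistent Rules

We first remove the influence of the candidates' names. This use of Ramsey's theorem is familiar from distributed computing [20].

**Lemma 1.** *Let $F$ be a rule for $n$ voters, and let $m\in\mathbb N$.*

*(i) There is an infinite set $U\subseteq\mathbb N$ such that, on elections with at most $m$ candidates from $U$, the rule $F$ commutes with all increasing renamings into $U$.*

*(ii) On elections with at most $m$ candidates, there is a neutral three-voter rule $G$ with $\mathrm{disp}_m(G)\le\mathrm{disp}_m(F)$ that inherits each of the two Condorcet criteria from $F$.*

*Proof.* (i) Identify each $r$-element set of names with $\{1,\dots,r\}$ in increasing order. Color it by the map that $F$ then induces on the elections over $\{1,\dots,r\}$. Apply Ramsey's theorem successively for $r=1,\dots,m$.

(ii) Given three votes, rename the candidates by elements of $U$ that increase along the first vote. Add $(n-3)/2$ copies of the first vote and equally many copies of its reverse. This preserves the majority relation. Apply $F$ and restore the names. By (i), the result does not depend on which elements of $U$ were used, so it defines a neutral rule $G$. A renaming for $P$ restricts to one for $P-x$, which gives the bound on the displacement. ∎

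For the rest of this section, $F$ is a neutral three-voter rule, and
$$D=\mathrm{disp}_m(F),\qquad k=2D+2,\qquad E=2k^4 .$$
If $c$ and $d$ are adjacent in every vote of $P$, then renaming $c$ to $d$ turns $P-d$ into $P-c$. By neutrality and (1),
$$|\mathrm{pl}_P(c)-\mathrm{pl}_P(d)|\le 2D+1=k-1. \tag{3}$$

Let $Q$ be an election with $M$ candidates, and let $p\in\{0,\dots,M\}^3$. To *insert a newcomer at $p$* means to put it directly after the first $p_v$ candidates of vote $v$, for $v=1,2,3$. Let $g(p)$ be the place that the newcomer receives. The next lemma says that newcomers cannot pass the same place in $k$ different parts of the third vote.

**Lemma 2.** *Assume $M+E\le m$. Let $I_1,\dots,I_k\subseteq[0,M]$ be intervals with integer endpoints and pairwise disjoint interiors, and let $\alpha_i,\beta_i\in\{0,\dots,M\}$. There is no $\theta$ such that, for every $i$, the function $g(\alpha_i,\beta_i,\cdot)$ is at most $\theta-E$ at one endpoint of $I_i$ and at least $\theta+E$ at the other.*

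*Proof.* Suppose that $\theta$ exists. Take $k$ disjoint blocks of $2k^2+1$ new candidates each. Every block will be contiguous and in the same internal order in all votes. For an integer point $\xi\in I_1\times\dots\times I_k$, obtain $P_\xi$ from $Q$ by inserting block $i$ at $(\alpha_i,\beta_i,\xi_i)$ for every $i$. Blocks that share a gap of $Q$ are ordered as their intervals are ordered on the line. Since $k(2k^2+1)\le E$, there are at most $m$ candidates.

Let $f_i(\xi)$ be the place of the middle candidate of block $i$ in $P_\xi$. Deleting all other new candidates one at a time and using (1) gives
$$|f_i(\xi)-g(\alpha_i,\beta_i,\xi_i)|\le k(2k^2+1)(D+1)\le E .$$
Thus $f_i\le\theta$ on one face orthogonal to the $i$th axis, and $f_i\ge\theta$ on the opposite face.

Changing one coordinate of $\xi$ by 1 moves one block past a single candidate $x$ of $Q$. The block passes no other block, so the two elections agree once $x$ is deleted. By (2), each $f_i$ changes by at most $k-1$.

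Extend each $f_i$ multilinearly over the unit cubes of the box. By the Poincaré–Miranda theorem, all extensions equal $\theta$ at some point. Let $\xi$ be a vertex of a unit cube containing this point. For each $i$, the number $\theta$ is a convex combination of the values of $f_i$ at the vertices of this cube. Hence $|f_i(\xi)-\theta|\le k(k-1)$.

By (3), every member of block $i$ has a place within $k^2(k-1)$ of $f_i(\xi)$. So all $2k^3+k$ new candidates have places within $(k+k^2)(k-1)=k^3-k$ of $\theta$. There are at most $2k^3-2k+1$ such places, a contradiction. ∎

We now construct the elections to which Lemma 2 applies. In the first construction, a newcomer starts as a Condorcet winner and ends as a near-copy of a badly placed candidate.

**Theorem 2.** *Let $n\ge3$ be odd. Every rule $F$ that satisfies the Condorcet criterion has*
$$\mathrm{disp}_m(F)\ge\Big(\frac12-o(1)\Big)\frac{\log m}{\log\log m}.$$

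*Proof.* By Lemma 1, we may assume that $n=3$ and $F$ is neutral. It suffices to prove $m<8k^{k+4}$, so suppose otherwise.

Take disjoint candidate sets $X_1,\dots,X_k$ of sizes $N_j=(E+1)k^j$, and put $B_j=X_1\cup\dots\cup X_{j-1}$. Summing the geometric series gives $|B_j|+1\le 2N_j/k$. The total number $M$ of candidates satisfies $M+E\le 8k^{k+4}\le m$.

We build elections $Q_k,\dots,Q_1$, where $Q_j$ has the candidates $X_j\cup\dots\cup X_k$. In each of them, vote 2 is the reverse of vote 1. Votes 1 and 3 of $Q_k$ are arbitrary. Given $Q_j$, let $x_j$ be the worst-placed member of $X_j$, so that
$$\mathrm{pl}_{Q_j}(x_j)\ge N_j .$$
If $j>1$, obtain $Q_{j-1}$ by inserting $X_{j-1}$ directly after $x_j$ in vote 1 and at the top of vote 3.

Let $Q=Q_1$. In $Q$, the set $B_j$ is contiguous in every vote. It directly follows $x_j$ in vote 1, directly precedes $x_j$ in vote 2, and occupies the top of vote 3. For each $j$, consider the following two ways to insert a newcomer $z$.

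| | First insertion | Second insertion |
|---|---|---|
| Vote 1 | $\cdots\succ x_j\succ z\succ B_j\succ\cdots$ | the same |
| Vote 2 | $\cdots\succ z\succ B_j\succ x_j\succ\cdots$ | the same |
| Vote 3 | $B_j\succ z\succ\cdots$ | $B_j\succ\cdots\succ x_j\succ z\succ\cdots$ |

Their third coordinates are the endpoints of $I_j=[\,|B_j|,\mathrm{pos}_3(x_j)\,]$. Since $\mathrm{pos}_3(x_j)\le|B_j|+N_j$, these intervals have disjoint interiors.

After the first insertion, $z$ beats all of $B_j$ through votes 1 and 2. Every other candidate is below $z$ in vote 3 and in exactly one of votes 1 and 2. Thus $z$ is a Condorcet winner and has place 1.

After the second insertion, delete $B_j$ and $x_j$. What remains is $Q_j$ with $x_j$ renamed to $z$. By (1), the place of $z$ before these deletions was at least
$$N_j-D(|B_j|+1)\ \ge\ N_j-\frac{k-2}{2}\cdot\frac{2N_j}{k}\ =\ \frac{2N_j}{k}\ \ge\ 2E+2 .$$
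This contradicts Lemma 2 with $\theta=E+1$. ∎

For the ranking criterion, a bisection argument gives a stronger bound.

**Theorem 3.** *Let $n\ge3$ be odd. Every rule $F$ that satisfies the Condorcet ranking criterion has*
$$\mathrm{disp}_m(F)\ge\tfrac12\log m-O(\log\log m).$$

*Proof.* Again assume that $n=3$ and $F$ is neutral. It suffices to prove $m<5k^42^k$. Suppose otherwise, and put $M=2^{k+1}E$, so that $M+E\le m$. In $Q$, let votes 1 and 2 be $y_1\succ\dots\succ y_M$, and let vote 3 be their reverse. For integers $0\le a\le\xi\le b\le M$, put
$$\gamma_{a,b}(\xi)=g(a,b,M-\xi)-1 .$$
Through votes 1 and 2, this newcomer loses to $y_1,\dots,y_a$ and beats $y_{b+1},\dots,y_M$. It beats all of $y_{a+1},\dots,y_b$ if $\xi=b$, and it loses to all of them if $\xi=a$. In both cases there is a Condorcet ranking, so
$$\gamma_{a,b}(b)=a\qquad\text{and}\qquad\gamma_{a,b}(a)=b .$$

Start with $[a,b]=[0,M]$ and repeat the following step $k$ times. Let $\zeta=(a+b)/2$.

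- If $\gamma_{a,b}(\zeta)\ge\zeta$, keep $[a,\zeta]$ and discard $[\zeta,b]$.
- Otherwise, keep $[\zeta,b]$ and discard $[a,\zeta]$.

Let $[a',b']$ be the half that is kept. In both cases, $\gamma_{a,b}$ is at most $a'$ at one endpoint of the *discarded* half and at least $b'$ at the other.

The $k$ discarded halves have disjoint interiors, and so do their images under $\xi\mapsto M-\xi$. The last interval kept has length $2E$ and lies in all earlier ones. Choosing $\theta-1$ as its midpoint contradicts Lemma 2. ∎

## 5 A Condorcet-Consistent Rule with Logarithmic Displacement

We now show that Theorem 3 is tight and Theorem 2 nearly so. In this section, constants hidden in $O(\cdot)$ depend only on $n$, and all elections have at most $m$ candidates.

**Theorem 4.** *Fix an odd $n\ge3$. For every $m\ge2$, there is an anonymous and Paretian rule $F$ that satisfies both the Condorcet criterion and the Condorcet ranking criterion and has $\mathrm{disp}_m(F)=O(\log m)$.*

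The rule sorts the candidates by a score, lowest first.

**Definition 2.** A *score* assigns a real number $s(c)$ to every candidate $c$ of every election. It is *tame* if

- **(T1)** deleting another candidate changes $s(c)$ by $O(1)$;
- **(T2)** every interval of length 1 contains the scores of $O(\log m)$ candidates;
- **(T3)** $s$ ignores the order of the votes, and $s(c)\le s(d)$ if all votes prefer $c$ to $d$.

Sorting by a tame score gives displacement $O(\log m)$, however ties are broken. Indeed, by (T1) a withdrawal can swap $c$ only with candidates whose scores are within $O(1)$ of $s(c)$, and (T2) bounds their number.

Let $\ell(c)$ be the number of candidates that beat $c$. For weights $w:C\to[0,1]$, let $\ell_w(c)$ be their total weight. The score $\ell$ satisfies (T1) and (T3), but many candidates can share one value. The next lemma approximates $\ell_w$ by a function without this defect, using a variant of McShane's extension formula [16]. Primes again refer to $P-x$, where $x$ is regarded as having weight zero. We write $\langle y\rangle=\min\{1,\max\{0,y\}\}$.

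**Lemma 3.** *Let $h,H\ge1$ be integers. To every election with weights $0\le w\le u\le1$ and $\sum_c u(c)\le Hh$, one can assign numbers $A(c)$ that satisfy (T3) and the following.*

*(i) $|A(c)-\ell_w(c)|\le2nh$.*

*(ii) Every interval of length 1 contains $A(c)$ for at most $n(H+1)^{n+1}$ candidates with $u(c)=1$.*

*(iii) If $w',u'$ are such weights for $P-x$, with $\|w-w'\|_1\le\eta$ and $\|u-u'\|_1\le\eta$, then $|A(c)-A'(c)|\le3n(\eta+1)$ for $c\ne x$.*

*Proof.* Define weighted positions $p_v(c)=\sum_{d\succ_v c}u(d)\in[0,Hh]$. For $q\in\mathbb R^n$, let $\lambda(q)$ be the total $w$-weight of the candidates $d$ with $p_v(d)<q_v$ for a majority of the votes $v$. Then $\lambda$ is nondecreasing, and $\lambda(p(c))=\ell_w(c)$.

The candidates whose $p_v$ lies in a given interval of length $\delta\ge0$ have total $u$-weight at most $\delta+1$. Hence
$$\lambda(q)\le\lambda(\tilde q)+n(\delta+1)\quad\text{if } q_v\le\tilde q_v+\delta\text{ for all }v. \tag{4}$$
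Put $\psi(y)=\max\{ny,\,y/H\}$ and
$$A(c)=\min_{q\in\{0,h,\dots,Hh\}^n}\Big(\lambda(q)+\psi\big(\max_v\,(p_v(c)-q_v)\big)\Big).$$
Property (T3) is immediate.

(i) Choosing $q$ by rounding $p(c)$ up to the grid gives $A(c)\le\ell_w(c)+n(h+1)$. For any grid point $q$, let $y$ be the argument of $\psi$. If $y\ge0$, then (4) gives $\lambda(q)+\psi(y)\ge\ell_w(c)-n$. If $y<0$, then $\lambda(q)\ge\ell_w(c)$ and $\psi(y)\ge-h$.

(ii) Fix the $q$ and $v$ that attain $A(c)$. Since $\psi$ has slope at least $1/H$, the position $p_v(c)$ is confined to an interval of length $H$. At most $H+1$ candidates with $u(c)=1$ have their position there. There are $n(H+1)^n$ pairs $(q,v)$.

(iii) Every weighted position changes by at most $\eta$. By (4), each $\lambda(q)$ changes by at most $\eta+n(\eta+1)$. The term with $\psi$ changes by at most $n\eta$. ∎

Our first score locates each candidate by a binary search that tolerates majority cycles.

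**Lemma 4.** *There is a tame score $s_1\ge-O(1)$ such that $|s_1(c)-\ell(c)|=O(1)$ whenever the election has a Condorcet ranking.*

*Proof.* Let $\tau$ be the least number of candidates whose deletion makes the majority relation transitive. Let $\tau(c)$ be the least such number when $c$ must not be deleted. Deleting a candidate $x\ne c$ lowers each of $\tau$, $\tau(c)$, and $\ell(c)$ by 0 or 1.

Outside an optimal deletion set, we have $\tau(d)=\tau$. Moreover, $\ell(d)$ exceeds the number of predecessors of $d$ in the remaining linear order by an amount between 0 and $\tau$. This gives two facts.

- **(a)** At most $\tau$ candidates have $\tau(d)>\tau$.
- **(b)** An interval of length $y$ contains $\ell(d)$ for at most $y+2\tau+1$ candidates.

**The tests.** Put $K=6(2n+5)$. The *scales* are $h=1,2,4,\dots$, up to the first power of 2 that is at least $2m$. For a scale $h\ge\tau$, let $t=Kh$, and let $b$ be a positive multiple of $t$. Define
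$$w(d)=\Big\langle1-\frac{\operatorname{dist}(\ell(d),[b,b+t])}{h}\Big\rangle,$$
$$u(d)=\max\Big\{\Big\langle1-\frac{\operatorname{dist}(\ell(d),[b-22t,b+22t])}{h}\Big\rangle,\ \Big\langle\frac{\tau(d)}h-1\Big\rangle\Big\}.$$
By (a) and (b), $u$ is nonzero on at most $44t+6h\le45t$ candidates, and $w$ on at most $t+5h$. A deletion changes each remaining weight by at most $1/h$, so it changes both weight vectors by $O(1)$ in the 1-norm.

Apply Lemma 3 with $H=45K$, and put $T_{h,b}(c)=b-2t+6A(c)$. Since $(2n+5)h=t/6$, we always have
$$b-3t\le T_{h,b}(c)\le b+5t. \tag{5}$$
If $\tau(c)\le2h$, we also have
$$\ell(c)\le b\ \Rightarrow\ T_{h,b}(c)\le b-t,\qquad \ell(c)\ge b+t\ \Rightarrow\ T_{h,b}(c)\ge b+3t. \tag{6}$$
To prove (6), delete at most $2h$ candidates other than $c$ so that a linear order remains. Let $r(d)$ count the predecessors of $d$ in it, so that $r(d)\le\ell(d)\le r(d)+2h$.

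- If $\ell(c)\le b$, every remaining $d$ with $w(d)>0$ that beats $c$ satisfies $b-3h<r(d)<b$. Counting the deleted candidates too, we get $\ell_w(c)\le5h$.
- If $\ell(c)\ge b+t$, the $t-2h$ candidates with $b\le r(d)<b+t-2h$ beat $c$ and have $w(d)=1$. So $\ell_w(c)\ge t-2h$.

Lemma 3(i) now gives (6).

**The score.** Let $b_h(\theta)$ be the least multiple of $Kh$ greater than $\theta$. Define
$$s(c)=\min_{\theta\in\{0,\dots,m-1\}}\ \max_{\text{scales }h\ge\tau}\Big(T_{h,b_h(\theta)}(c)-11K\max\{0,2\tau-h\}\Big).$$
Property (T3) follows from Lemma 3.

**Property (T1).** If $h=\tau$, the term of scale $h$ is at most $b_h(\theta)-6Kh$ by (5), and the term of scale $2h$ is at least this large. So a scale equal to $\tau$ can be omitted. We may therefore use the same scales for $P$ and $P-x$. Each term changes by $O(1)$ by Lemma 3(iii), and hence so does $s(c)$.

**Accuracy.** We claim that every scale $h$ with $h\ge2\tau$ and $2h\ge\tau(c)$ satisfies
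$$|s(c)-\ell(c)|\le4Kh. \tag{7}$$
Nothing is subtracted from the tests at scales $h$ and above. For the upper bound on $s(c)$, take $\theta=\ell(c)$. By (6), the terms at these scales are at most $\theta$. By (5), those at smaller scales are at most $\theta+3Kh$.

For the lower bound, fix any $\theta$. If $b_h(\theta)+Kh>\ell(c)$, then the term of scale $h$ exceeds $\ell(c)-4Kh$ by (5). Otherwise, let $\bar h\ge h$ be the largest scale with $b+t\le\ell(c)$, where $b=b_{\bar h}(\theta)$ and $t=K\bar h$. It is not the top scale. Since $b_{2\bar h}(\theta)\le b+t$, maximality gives $\ell(c)<b+3t$. By (6), the term of scale $\bar h$ exceeds $\ell(c)$. This proves (7).

**Property (T2).** Suppose that $s(c)$ is attained by the test $(h,b)$, and let $t=Kh$. Then $|s(c)-b|\le14t$ by (5). We claim that $u(c)=1$ in this test. This is clear if $\tau(c)\ge2h$. Otherwise, apply (7) at scale $2h$, or at scale $h$ if it is the top scale. This gives $|\ell(c)-b|\le22t$, so again $u(c)=1$.

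For a given unit interval of scores, each scale has only $O(1)$ eligible values of $b$. Each test contributes $O(1)$ candidates by Lemma 3(ii), and there are $O(\log m)$ scales. So $s$ is tame.

Finally, the least scale $h\ge2\tau$ is at most $4\tau+1$, so (5) gives $s\ge-2K(4\tau+1)$. Hence $s_1=s+8K\tau$ is tame and at least $-2K$. If a Condorcet ranking exists, then $\tau=\tau(c)=0$, and (7) applies with $h=1$. ∎

Our second score keeps a Condorcet winner near the top, even if the other candidates form many cycles. Its weights are smoothed maximal lotteries [9], in the spirit of logit equilibria [15].

**Lemma 5.** *There is a tame score $s_2\ge0$ such that $s_2(c)=O(1)$ for every Condorcet winner $c$, and $s_2\ge\ell$ whenever the election has a Condorcet ranking.*

*Proof.* Put $R=2^{12}$ and $t_j=64nR^j$. Let $J\ge0$ be least with $t_J\ge8m$. Let $\kappa(c,d)$ be $1$ if $c$ beats $d$, $-1$ if $d$ beats $c$, and $0$ if $c=d$.

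**The weights.** We define $w_J,\dots,w_0$ in this order. Write $\ell_i=\ell_{w_i}$. For $-1\le j\le J$, put
$$\rho_j(c)=\tfrac1{10}\max\big(\{0\}\cup\{\ell_i(c)-t_i/8: j<i\le J\}\big).$$
To define $w_j$, let $t=t_j$. By Brouwer's theorem, there is $\mu:C\to(0,1]$ with
$$\mu(c)=\min\Big\{1,\exp\frac{\pi(c)-\rho_j(c)}t\Big\},\qquad\text{where }\ \pi(c)=\sum_d\kappa(c,d)\mu(d).$$
Choose one solution for each majority relation. Put $Z=\sum_c\mu(c)$ and $w_j=t\mu/\max\{t,Z\}$. Then $w_j\le1$ and $\sum_cw_j(c)\le t$.

**Claim 1:** $\|w_j-w_j'\|_1\le10$.

We use downward induction on $j$. By the claim for larger indices, $|\rho_j-\rho_j'|\le1$. For $c\ne x$, put $\delta(c)=\mu(c)-\mu'(c)$.

The function $\varphi(y)=\min\{1,\exp y\}$ is nondecreasing and satisfies $|\varphi(y)-\varphi(y')|\le(\varphi(y)+\varphi(y'))|y-y'|$. Therefore
$$\sum_{c\ne x}\frac{\delta(c)^2}{\mu(c)+\mu'(c)}\le\frac1t\sum_{c\ne x}\delta(c)\big(\pi(c)-\pi'(c)-\rho_j(c)+\rho_j'(c)\big)\le\frac{2\|\delta\|_1}t .$$
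For the last step, write $\pi(c)-\pi'(c)=\kappa(c,x)\mu(x)+\sum_{d\ne x}\kappa(c,d)\delta(d)$. The resulting double sum vanishes because $\kappa$ is antisymmetric.

The Cauchy–Schwarz inequality gives $\|\delta\|_1\le2(Z+Z')/t$. With $Y=\max\{t,Z,Z'\}$, we obtain $\|\mu-\mu'\|_1\le1+4Y/t\le5Y/t$. Hence
$$\|w_j-w_j'\|_1\le\frac tY\big(\|\mu-\mu'\|_1+|Z-Z'|\big)\le10 .$$

**Claim 2:** For $0\le j\le J$, the set $G_j=\{c:\rho_{j-1}(c)\le t_j/80\}$ has at most $Rt_j$ members.

We have $G_J=C$, because $\ell_J\le m\le t_J/8$. So the claim holds for $J$. Let $j<J$ and $t=t_j$, and assume it for larger indices. Every $c\notin G_{j+1}$ lies in $G_{i+1}\setminus G_i$ for some $i>j$, and then $\rho_j(c)\ge\rho_{i-1}(c)>t_i/80$. Thus
$$\sum_c\exp\frac{-\rho_j(c)}t\le R^2t+\sum_{a\ge1}R^{a+2}\,t\exp\frac{-R^a}{80}\le2R^2t. \tag{8}$$

Every $c\in G_j$ has $\rho_j(c)\le t/80$ and $\ell_j(c)\le t/4$. If $Z<t$, then $\pi(c)>-t$ and so $\mu(c)\ge1/3$. This gives $|G_j|\le3t$.

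If $Z\ge t$, every $c\in G_j$ has $\pi(c)\ge Z/2-1\ge Z/4$, and so $\mu(c)=1$. By antisymmetry, $\sum_c\mu(c)\pi(c)=0$. We bound the negative terms of this sum in absolute value, using $y=\ln(2R^2)$.

- Those with $|\pi(c)|\le ty$ total at most $tyZ$.
- Each other one is at most $ty\exp(-y)\exp(-\rho_j(c)/t)$. By (8), these total at most $t^2y\le tyZ$.

Therefore $|G_j|Z/4\le2tyZ$, and $|G_j|\le8yt\le Rt$.

**The score.** Put
$$u_j(c)=\max\big\{w_j(c),\ \langle1-80\rho_j(c)/t_{j+1}\rangle\big\}.$$
The second entry is nonzero for at most $Rt_{j+1}$ candidates, by Claim 2 if $j<J$ and trivially if $j=J$. By Claim 1, a deletion changes it by at most $80/t_{j+1}$ for each remaining candidate. Hence $\|u_j-u'_j\|_1=O(1)$ and $\sum_cu_j(c)\le(1+R^2)t_j$.

Apply Lemma 3 to $w_j,u_j$ with $h=R^j$ and $H=64n(1+R^2)$, and put $S_j=A-t_j/32$. Then
$$\ell_j(c)-t_j/16\le S_j(c)\le\ell_j(c)\le t_j. \tag{9}$$
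The score $s=\max_{0\le j\le J}S_j$ satisfies (T1) and (T3). If $s(c)=S_j(c)$, then (9) gives $\ell_i(c)\le t_j+t_i/16\le t_i/8$ for all $i>j$. So $\rho_j(c)=0$ and $u_j(c)=1$. Lemma 3(ii) now gives (T2).

Let $s_2=8R^2(s+8n)$, which is also tame. By (9), $s\ge-4n$ always, and $s(c)\le0$ for a Condorcet winner $c$.

Finally, suppose that a Condorcet ranking exists, and let $c$ be any candidate. Let $j\le J$ be least with $s(c)\le t_j/8$; it exists because $s(c)\le m$. By (9), $c\in G_j$. By transitivity, every $d$ that beats $c$ has $\ell_i(d)\le\ell_i(c)$ for all $i$, so $d\in G_j$ too. Thus $\ell(c)\le Rt_j$. If $j>0$, then $s(c)>t_j/(8R)$ gives $Rt_j\le s_2(c)$. If $j=0$, the same inequality follows from $s(c)\ge-4n$. ∎

*Proof of Theorem 4.* The score $s=\min\{s_1,s_2\}$ is tame. Let $F_0$ sort by $s$ and break ties by the Skating ranking. Then $F_0$ is anonymous and Paretian and has displacement $O(\log m)$. We correct it in two cases.

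- If a Condorcet ranking exists, return it. Here $|s-\ell|=O(1)$, so every candidate moves by $O(1)$ places.
- Otherwise, if there is a Condorcet winner, move it to the top. Its score is $O(1)$, and all scores are at least $-O(1)$. By (T2), every candidate moves by $O(\log m)$ places.

The corrections preserve anonymity and the Pareto principle, and they increase the displacement by $O(\log m)$. On elections with more than $m$ candidates, apply the same two corrections to the Skating ranking. ∎

## 6 Displacement of Pairwise Rules

Through Lemma 3, the rule of Theorem 4 uses the positions of the candidates in the individual votes, as the Skating System does. Some information beyond the pairwise comparisons is necessary.

The *margin* of $c$ over $d$ is the number of votes preferring $c$ minus the number preferring $d$. A rule is *pairwise* if it returns the same ranking for any two elections with the same candidates and margins. Examples are the rules of Borda, Copeland, and Kemeny, with ties broken by name.

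**Theorem 5.** *Let $n\ge3$ be odd. Every Paretian pairwise rule $F$ has $\mathrm{disp}_m(F)\ge\sqrt m/18-1/2$.*

*Proof.* We may assume $m\ge9$. Let $k$ be the largest power of 3 with $k^2\le m$, and put $\Delta=2\,\mathrm{disp}_m(F)+1$.

We first define votes over the residues modulo $k$. Write a residue in ternary, with digits $d_0,d_1,\dots$ starting from the least significant. For $v=1,2,3$, vote $v$ orders the residues lexicographically by $((d_j+v)\bmod3)_{j\ge0}$. The remaining votes form pairs of opposite orders. If $j$ is the first digit in which $a$ and $b$ differ, the margin of $a$ over $b$ is $1$ when $b-a\equiv3^j\pmod{3^{j+1}}$, and $-1$ otherwise. So it depends only on $b-a$ modulo $k$.

Take names $z_1<\dots<z_{k^2}$ from the set $U$ of Lemma 1(i). In every vote, replace the residue $a$ by the candidates $z_i$ with $i\equiv a\pmod k$, in increasing order. Call this election $P$.

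The increasing renaming $z_{i+1}\mapsto z_i$ turns $P-z_1$ into an election with the same margins as $P-z_{k^2}$. By Lemma 1(i) and (1),
$$|\mathrm{pl}_P(z_{i+1})-\mathrm{pl}_P(z_i)|\le\Delta .$$

Next, $z_{i+k}$ directly follows $z_i$ in every vote. Swapping these two in all votes moves each of them by at most $\Delta$ places, by (2). By the Pareto principle, it also reverses their order in the outcome. Hence
$$0<\mathrm{pl}_P(z_{i+k})-\mathrm{pl}_P(z_i)\le2\Delta .$$

So all $k^2$ places lie in an interval of length $3(k-1)\Delta$. This gives $\Delta\ge(k+1)/3>\sqrt m/9$. ∎

## 7 Conclusion and Future Work

| Ranking rules | Least possible displacement |
|---|---|
| Skating System, one dance | at most $2(n-1)$ [Theorem 1] |
| Condorcet criterion | $\Omega(\log m/\log\log m)$ and $O(\log m)$ [Theorems 2 and 4] |
| Condorcet ranking criterion | $\Theta(\log m)$ [Theorems 3 and 4] |
| Paretian and pairwise | $\Omega(\sqrt m)$ [Theorem 5] |

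*Table 1: Overview of the results for fixed odd $n\ge3$ and at most $m$ candidates.*

The Skating System bounds the effect of a withdrawal independently of the size of the field. For any odd panel of at least three voters, no ranking rule that satisfies the Condorcet criterion can do so. Horn et al. [11] suggest the Smith criterion for further study. Since it implies the Condorcet criterion, the same impossibility applies to it.

Several questions remain open. For the Condorcet criterion alone, our bounds differ by a factor of $\log\log m$, and we have no comparable upper bound for the Smith criterion. Theorem 4 is an existence result: its constant is $n^{O(n)}$, and we do not claim that the rule is efficiently computable. It would be useful to find a simple rule with displacement polynomial in $n$ and logarithmic in $m$. Finally, Theorem 1 covers a single dance, and we have not studied the steps by which the Skating System combines several dances.

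## References

[1] K. Arrow. A difficulty in the concept of social welfare. *Journal of Political Economy* 58, 1950.

[2] N. Baigent. Preference proximity and anonymous social choice. *Quarterly Journal of Economics* 102, 1987.

[3] M. Balinski and R. Laraki. *Majority Judgment*. MIT Press, 2010.

[4] G. Bassett and J. Persky. Rating skating. *Journal of the American Statistical Association* 89, 1994.

[5] N. Boehmer, R. Bredereck, and D. Peters. Rank aggregation using scoring rules. arXiv:2209.08856, 2022.

[6] G. Chichilnisky. Social choice and the topology of spaces of preferences. *Advances in Mathematics* 37, 1980.

[7] T. Delemazure, J. Lang, and G. Pierczyński. Independence of irrelevant alternatives under the lens of pairwise distortion. *Proc. AAAI*, 2024.

[8] P. Fishburn. Inverted orders for monotone scoring rules. *Discrete Applied Mathematics* 3, 1981.

[9] P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies* 51, 1984.

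[10] W. Holliday and E. Pacuit. Split Cycle: A new Condorcet-consistent voting method independent of clones and immune to spoilers. *Public Choice* 197, 2023.

[11] L. Horn, P. Nüsken, J. Rothe, and T. Seeger. Skating System unveiled: Exploring preference aggregation in ballroom tournaments. *Proc. TARK*, 2025.

[12] G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics* 29, 2002.

[13] A. Kondratev, E. Ianovski, and A. Nesterov. How should we score athletes and candidates: Geometric scoring rules. arXiv:1907.05082, 2019.

[14] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly* 104, 1997.

[15] R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior* 10, 1995.

[16] E. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society* 40, 1934.

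[17] X. Mora. *The Skating System*. Manuscript, 2nd edition, 2001.

[18] E. Mossel. A quantitative Arrow theorem. *Probability Theory and Related Fields* 154, 2012.

[19] H. Moulin. Condorcet's principle implies the no show paradox. *Journal of Economic Theory* 45, 1988.

[20] M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing* 24, 1995.

[21] F. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society* 30, 1930.

[22] S. Sana, D. Brous, M. Wells, and M. Duchin. Quantitative relaxations of Arrow's axioms. arXiv:2506.12961, 2025.

[23] M. Truchon. Figure skating and the theory of social choice. Working paper, Université Laval, 1998.

[24] H. Young and A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics* 35, 1978.
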